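# The Price of Small Slates in Learning Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model (RUM) is an arbitrary distribution over rankings of $n$ items, observed through the winners of chosen slates. We determine how the query complexity depends on the largest allowed slate size $k$. Predicting the winner distribution of a given slate to $\ell_1$ error $\varepsilon$ takes $(1/\varepsilon)^{\Theta(n/k)}$ queries, up to $\mathrm{poly}(n/\varepsilon)$ factors, for every $k$ above a threshold of order $\sqrt{n\ln(1/\varepsilon)}$. The upper bound uses sampled winners. The lower bound holds even for adaptive randomized algorithms that receive exact probabilities. In particular, at constant error, polynomially many queries suffice if and only if $k=\Omega(n/\log n)$. For $k\le n^{2/3}/\ln^2 n$, an adaptive algorithm learns all slates at once with an exponent of the same order. Non-adaptive algorithms need $\exp(\Theta(\sqrt{n\ln(1/\varepsilon)}))$ queries to do so, however large $k$ is.

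## 1. INTRODUCTION

Random utility models are the standard description of discrete choice (see Train, 2003). A user holds a ranking drawn from an unknown distribution and, when shown a slate, picks its highest ranked item. Most learning guarantees assume a parametric form. For example, a multinomial logit can be learned to constant error on all slates from $O(n\log n)$ pairwise comparisons (Chierichetti et al., 2026). General RUMs raise three difficulties.

First, the feedback is only the *winner*, and each user is seen once. Second, an interface can display only *small slates*. Third, the slates we care about may be *large*, as when we forecast market shares over a whole catalog. The learner must therefore extrapolate from small slates to large ones. We ask how many queries this costs.

The closest work is by Chierichetti et al. (2024). Using the approximate degree of AND, they showed that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to determine every winning probability up to a constant error. They gave a learner with $n^{O(\sqrt n)}$ queries. They also showed that one winning probability can be predicted with polynomially many queries to slates of size $O(n/\log n)$. This left three questions open:

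- Are slates that large necessary for a polynomial bound?
- What slate size does $\ell_1$ error require?
- Can the learner be made faster?

Exponents of the form $n/k$ appear in degree–weight trade-offs for polynomials (Huang and Viola, 2022) and in lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Kou et al. (2026) use related moment matching for learning with erasures. Such arguments bound the size of coefficients, or exhibit two models that are statistically close. They do not bound the number of *exact* queries, since one exact answer can separate two models that are exponentially close.

Our main result is a tight lower bound that survives exact answers. We prove an inequality for linear combinations of few small slates that does not depend on their coefficients. We then hide the difference between two models under a random perturbation that keeps them valid RUMs. On the algorithmic side, we construct a surrogate whose errors are summable over the whole slate, and a filter that lets all slates share the expensive part of the estimation.

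## 2. PRELIMINARIES

The items are $[n]=\{1,\dots,n\}$, and $\mathbb I(\cdot)$ is the indicator function. Throughout,
$$0<\varepsilon\le 1/16,\qquad L=\ln(1/\varepsilon),\qquad \Lambda=\lceil\ln(16/\varepsilon)\rceil\le 3L .$$
All hidden constants are absolute. Running times count arithmetic operations.

### 2.1. Problem Setting

A RUM is a distribution over rankings of $[n]$. Let $T_i$ be the random set of items ranked above $i$. Item $i$ wins a slate $S\ni i$ with probability
$$p(i\mid S)=\Pr[T_i\cap S=\emptyset].$$

A query is a slate of size at most $k\le n$. A *sample query* returns the winner under a fresh ranking. An *exact query* returns the vector $p(\cdot\mid S)$. Exact queries can simulate sample queries. All our upper bounds use sample queries, and all our lower bounds allow exact queries.

To *predict* a given slate $S$, of any size, is to output $\hat p$ with $\sum_{i\in S}|\hat p(i\mid S)-p(i\mid S)|\le\varepsilon$. To *learn* the RUM is to output a data structure that predicts every slate without further queries. Algorithms must succeed on every RUM with probability $1-\delta$, where $\delta=1/3$ unless stated otherwise.

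### 2.2. Estimating a Decomposable Function

For $A,T\subseteq[n]$ write $\chi_A(T)=\mathbb I(T\cap A=\emptyset)$. A sample query to $A\cup\{i\}$ reveals one draw of $\chi_A(T_i)$.

**Definition 1.** A set function $g$ is *$(s,W)$-decomposable* if there is a random pair $(c,A)$ with $|c|\le W$ and $|A|\le s$ such that $g(T)=\mathbb E[c\,\chi_A(T)]$ for all $T$.

Raman et al. (2019) estimate pairwise decomposable surrogates from top-$k$ feedback by random exploration and importance weighting. The first part of the next lemma is the same device for slates.

**Lemma 1.**

(a) If $g$ is $(k-1,W)$-decomposable, then $O(W^2\tau^{-2}\ln(2/\delta))$ sample queries estimate $\mathbb E\,g(T_i)$ within $\tau$ with probability $1-\delta$.

(b) Let $G$ be a polynomial of degree at most $D$ with $|G|\le1$ on $[0,1]$. For every $C\subseteq[n]$ and integer $b\ge1$, the function $T\mapsto G\big((1-|T\cap C|/n)^b\big)$ is $(bD,15^D)$-decomposable.

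Multiplying by $\chi_F$ adds at most $|F|$ to $s$ and leaves $W$ unchanged. All proofs appear in Appendix A.

## 3. ALGORITHMS

In this section we assume
$$C_0\sqrt{nL}\le k\le n \tag{1}$$
for a sufficiently large absolute constant $C_0$.

### 3.1. A Surrogate for Winning

Both algorithms replace $\mathbb I(x=0)$, where $x=|T_i\cap S|$, by a polynomial surrogate. Its product form follows the small-error search construction of Buhrman et al. (1999).

**Lemma 2.** For positive integers $N,b$ with $b\Lambda\le N$, there is a polynomial $Q_{N,b}$ of degree at most $7\sqrt{N\Lambda/b}$ with $|Q_{N,b}|\le1$ on $[0,1]$, $Q_{N,b}(1)=1$, and
$$\sum_{x=1}^N\big|Q_{N,b}\big((1-x/N)^b\big)\big|\le 2e^{-\Lambda}.$$

For a fixed ranking, $|T_i\cap S|$ takes each value in $\{0,\dots,|S|-1\}$ exactly once as $i$ ranges over $S$. The sum in Lemma 2 therefore controls the $\ell_1$ error with no loss in $n$.

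### 3.2. Predicting One Slate

We use the surrogate $Q_{n,b}$ with $b$ of order $k^2/(n\Lambda)$ and estimate it by Lemma 1.

**Theorem 3 (One slate).** Any given slate can be predicted with $n^{O(1)}(1/\varepsilon)^{O(n/k)}\ln(2/\delta)$ sample queries and time.

This extends the single-probability guarantee of Chierichetti et al. (2024) to $\ell_1$ error. It also covers test slates drawn from an arbitrary distribution.

**Corollary 4 (Random slates).** Given draws from any distribution on slates, $n^{O(1)}(1/\varepsilon)^{O(n/k)}$ sample queries suffice to find a RUM whose expected $\ell_1$ error on a fresh slate is at most $\varepsilon$.

### 3.3. Learning All Slates

#### 3.3.1. Algorithm Details

The queries in Theorem 3 depend on the target slate. To share them, we place each slate inside one of a small number of *containers*. Set
$$\ell=\lceil\log_2(32n/\varepsilon)\rceil,\quad M=\lceil n^{2/3}\ell^{1/3}\rceil,\quad R=M/512,\quad d=\lceil7\sqrt{M\Lambda}\rceil,\quad f=\lceil 64n\ell/R\rceil .$$
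Both $d$ and $f$ are $O(n^{1/3}\ell^{2/3})$.

**Lemma 5 (Containers).** For each item $i$, using $n^{O(f)}\ln(2/\delta)$ sample queries and time, we can build a decision tree with at most $(n+1)^{f+1}$ nodes. It maps each slate $S$ to a leaf $(F,C)$ with $F\subseteq S\subseteq C$ and $|F|\le f$. With probability $1-\delta$, every leaf satisfies
$$\Pr[T_i\cap F=\emptyset,\ |T_i\cap C|>R]\le \varepsilon/(4n).$$

The tree is an instance of the method of Kleitman and Winston (1982). The idea of branching on heavy coordinates until the remaining weight is about $n^{2/3}$ is due to Diakonikolas et al. (2025), who used it to learn disjunctions agnostically. Their statistical queries can simply discard inputs of large weight. Slate queries cannot, so we suppress such inputs with a filter.

**Lemma 6 (Filter).** There is a function $\Phi:\{0,\dots,n\}\to[0,1]$ with
$$\Phi(w)\ge1-2^{-d}\ \text{ for } w\le R,\qquad \Phi(w)\le (M/(8w))^d\ \text{ for } w\ge1,$$
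such that $\Phi(|T\cap C|)$ is $(k/2,\ e^{O(d+nL/k)})$-decomposable for every $C$.

Let $g(x)=Q_{M,1}(1-x/M)$. Substituting $x=\sum_{j\in S}(1-\chi_{\{j\}}(T))$ gives an expansion
$$g(|T\cap S|)=\sum_{A\subseteq S,\ |A|\le d}c^S_A\,\chi_A(T). \tag{2}$$

**Algorithm 1.**

1. Build the tree of Lemma 5 for each item $i$.
2. For each $i$, each leaf $(F,C)$ of its tree, and each $A$ with $|A|\le d$, compute an estimate $\hat\theta(i,F,C,A)$ of $\mathbb E[\chi_{F\cup A}(T_i)\Phi(|T_i\cap C|)]$ with error at most $\varepsilon/(2n(30n)^d)$.
3. Given $S$ and $i\in S$, find the leaf $(F,C)$ of $S$ in the tree of $i$. Return $\hat p(i\mid S)=\sum_A c_A^S\,\hat\theta(i,F,C,A)$.

#### 3.3.2. Query Bound

**Theorem 7 (All slates).** Algorithm 1 learns any RUM with sample queries and time at most
$$\exp\Big(O\big(nL/k+n^{1/3}\ln^{2/3}(n/\varepsilon)\ln n\big)\Big)\ln(2/\delta).$$
For $k\le n^{2/3}/\ln^2n$, this is $(1/\varepsilon)^{O(n/k)}\ln(2/\delta)$.

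The term $nL/k$ carries no logarithmic factor because it comes from the filter, which is shared by all slates at a leaf.

## 4. LOWER BOUNDS

### 4.1. Adaptive Exact Queries

**Theorem 8 (Lower bound).** There are absolute constants $c,C>0$ such that the following holds for $k\le cn$. Any adaptive randomized algorithm that estimates $p(n\mid[n])$ within $\varepsilon$ needs at least
$$n^{-C}(1/\varepsilon)^{cn/k}$$
exact queries in the worst case. If also $k\le c\sqrt{nL}$, no number of queries suffices.

The proof rests on two lemmas. Let $N=n-1$. Call a function $h$ on subsets of $[N]$ *$q$-sparse* if it is a linear combination of at most $q$ functions $\chi_A$ with $|A|\le k$. The coefficients are unrestricted. Let $U_y$ be the set of values of $y$ independent uniform draws from $[N]$, and define
$$\|h\|_{(m)}=\max_{0\le y\le m}\mathbb E|h(U_y)| .$$

**Lemma 9 (Sparse functions see little).** If $k/n$ is below a small absolute constant, there are an integer $1\le m\le n^2L$, a number $t=\Omega(nL/k)$, and distributions $\nu_+,\nu_-$ on subsets of $[N]$ of size at most $m$ with the following properties. First, $\nu_+(\emptyset)-\nu_-(\emptyset)>8\varepsilon$. Second, for all $q\le e^{t/60}$ and all $q$-sparse $h$,
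$$|\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h|\le 4q\,2^{-t}\,\|h\|_{(m)} .$$

**Lemma 10 (One mask for all query sets).** Let $\Omega$ be the family of subsets of $[N]$ of size at most $m$, and let $J=\lceil\log_2((m+1)N^m)\rceil$. For every $q$ there is a strictly positive probability vector $\sigma$ on $\Omega$ such that all $q$-sparse $h$ satisfy
$$\|h\|_{(m)}\le \Xi\,\max_{T\in\Omega}\sigma(T)|h(T)|,\qquad \Xi=20(m+1)nqJ^2 .$$

We perturb the probability of each set $T$ by Gaussian noise proportional to $\sigma(T)$. By the two lemmas, the noise exceeds the signal in every linear combination of the answers.

**Corollary 11 (The trade-off).** Under (1), predicting a worst-case slate takes $(1/\varepsilon)^{\Theta(n/k)}$ queries, up to $\mathrm{poly}(n/\varepsilon)$ factors. If also $k\le n^{2/3}/\ln^2n$, learning takes $(1/\varepsilon)^{\Theta(n/k)}$ queries. For fixed $\varepsilon$, prediction with $\mathrm{poly}(n)$ queries is possible if and only if $k=\Omega(n/\log n)$. These statements hold for both sample and exact queries.

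This follows by combining Theorems 3, 7 and 8.

### 4.2. The Role of Adaptivity

**Theorem 12 (Non-adaptive learning).** For every $k$ satisfying (1), non-adaptive learning takes $\exp(\Theta(\sqrt{nL}))$ queries, whether they are sample or exact queries.

Thus larger slates reduce the order of the exponent for learning only when the queries are adaptive.

## 5. CONCLUSION

Restricting slates to size $k$ costs $(1/\varepsilon)^{\Theta(n/k)}$ queries, and exact probabilities do not change this order. For prediction and for non-adaptive learning, our bounds match throughout the range (1). For adaptive learning of all slates, they match when $k\le n^{2/3}/\ln^2n$. We do not determine the complexity of that task for larger $k$, where the cost of our containers takes over. The constants in the exponents also remain to be found.

## Appendix A. DETAILED PROOFS

### A.1. Proofs for the Estimator and the Surrogate

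Let $\mathsf T_j$ denote the $j$th Chebyshev polynomial. We use three standard facts. In the first two, $G$ has degree at most $D$ and $|G|\le1$ on $[0,1]$.

* **(P1)** The absolute values of the coefficients of $G$ sum to at most $15^D$. Indeed, $G(y)=\sum_j a_j\mathsf T_j(2y-1)$ with $|a_0|\le1$ and $|a_j|\le2$, and the corresponding sum for $\mathsf T_j(2y-1)$ is $\mathsf T_j(3)\le6^j$.
* **(P2)** For $y\ge1$, $|G(y)|\le \mathsf T_D(2y-1)\le(4y)^D$.
* **(P3)** $\beta_s(u)=\Pr[\mathrm{Bin}(2s,u)\ge s]$ is a polynomial of degree at most $2s$. On $[0,1]$ it is increasing, with $\beta_s(1/2)\ge1/2$, $\beta_s(u)\le(4u)^s$ and $1-\beta_s(u)\le(4(1-u))^s$.

**Proof of Lemma 1.** For (a), draw $(c,A)$, query $A\cup\{i\}$, and record $c\,\mathbb I(i\text{ wins})$. This is unbiased and bounded by $W$, so Hoeffding's inequality applies.

For (b), let $Z$ consist of $bj$ independent uniform items. Then $\mathbb E\chi_{Z\cap C}(T)=(1-|T\cap C|/n)^{bj}$. Draw $j$ with probability proportional to the absolute value of the $j$th coefficient of $G$, and apply (P1). ∎

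**Lemma 13.** For every integer $r\ge1$ there is a polynomial $H_r$ of degree $r$ mapping $[0,1]$ into $[0,1]$ with the following property. For positive integers $N,b$, for $\rho=N/(r^2b)$ and for $0\le x\le N$,
$$1-x/\rho\le H_r\big((1-x/N)^b\big)\le\rho/x .$$

*Proof.* For $y=\cos^2\theta$, let $K(y)=(\sin r\theta/(r\sin\theta))^2$ be the normalized Fejér kernel. It is a polynomial of degree $r-1$ in $y$, and $0\le K(y)\le\min\{1,\,1/(r^2(1-y))\}$. Moreover,
$$1-K(y)=\frac2{r^2}\sum_{a,a'=1}^r\sin^2((a-a')\theta)\le\frac{r^2-1}{3}(1-y).$$
Put $H_r(y)=yK(y)$, and let $y=(1-x/N)^b$. Then $1-H_r(y)\le r^2(1-y)\le x/\rho$. Since $1/y\ge1+bx/N$, we also have $H_r(y)\le y/(r^2(1-y))\le\rho/x$. ∎

**Proof of Lemma 2.** For $1\le j\le\Lambda$, let $u_j=1-(1-j/N)^b$. Since $bj\le N$, we have $u_j\ge bj/(2N)$. Set
$$r_j=\lceil u_j^{-1/2}\rceil,\qquad a_j=\frac{1-\cos(\pi/(2r_j))}{u_j}\le\frac{\pi^2}8<2,\qquad r=\Big\lceil\sqrt{eN/(b\Lambda)}\Big\rceil,$$
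and define
$$Q_{N,b}(y)=H_r(y)^\Lambda\prod_{j=1}^\Lambda \mathsf T_{r_j}\big(1-a_j(1-y)\big).$$
Every factor is bounded by one on $[0,1]$ and equals one at $y=1$. The $j$th Chebyshev factor vanishes at $y=(1-j/N)^b$. Lemma 13 applies with $\rho\le\Lambda/e$, so the required sum is at most
$$\sum_{x>\Lambda}\Big(\frac{\Lambda}{ex}\Big)^\Lambda\le e^{-\Lambda}\frac{\Lambda}{\Lambda-1}\le2e^{-\Lambda}.$$
The degree is at most $2\Lambda+(\sqrt e+2\sqrt2)\sqrt{N\Lambda/b}\le7\sqrt{N\Lambda/b}$. ∎

### A.2. Proofs for Predicting One Slate

**Proof of Theorem 3.** Let $b=\lfloor(k-1)^2/(49n\Lambda)\rfloor$. By (1), $b\ge1$ and $b\Lambda\le n$. The degree $D$ of $Q_{n,b}$ satisfies $bD\le k-1$ and $D=O(nL/k)$.

Use Lemma 1 to estimate $\mathbb E\,Q_{n,b}((1-|T_i\cap S|/n)^b)$ within $\varepsilon/(2n)$ for each $i\in S$, with failure probability $\delta/n$ each. By Lemma 2 and the observation after it, the total bias is at most $2e^{-\Lambda}\le\varepsilon/2$. ∎

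**Proof of Corollary 4.** Let $\eta=\varepsilon/5$. By Hoeffding's inequality and a union bound over slates and their subsets, every RUM is within $\eta$ on all slates of a uniform distribution on a list of $O(n/\eta^2)$ rankings (Chierichetti et al., 2021). The class of these RUMs has logarithmic size $\mathrm{poly}(n/\eta)$.

Draw $\mathrm{poly}(n/\eta)$ slates and predict each within $\eta$ by Theorem 3. Output a member of the class that is within $2\eta$ of all predictions. Its error on each drawn slate is at most $3\eta$. By a union bound over the class, with high probability its error exceeds $3\eta$ on at most an $\eta$ fraction of fresh slates. Its expected error is then at most $3\eta+2\eta=\varepsilon$. ∎

### A.3. Proofs for Learning All Slates

Assumption (1) gives $L\le n/C_0^2$. Hence $\Lambda\le\ell\le M\le n$ and $n^{1/3}\ell^{2/3}=O(\sqrt{nL})$. For large $C_0$, each slate size of order $d+f$ below is therefore at most $k/2$.

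**Proof of Lemma 5.** Write $T=T_i$. Let $b'=\lceil n/R\rceil$ and
$$\psi(w)=\beta_\ell\big(1-(1-w/n)^{b'}\big).$$
By (P3), $\psi$ is increasing, $\psi(w)\ge1/2$ for $w\ge R$, and $\psi(w)\le2^{-\ell}$ for $w\le R/16$. Define the potential
$$V(F,C)=\mathbb E[\chi_F(T)\,\psi(|T\cap C|)].$$
It cannot increase when $F$ grows or $C$ shrinks.

Let $\gamma=R/(32n)$. We estimate each value of $V$ that we need within $\tau=\gamma2^{-\ell}/2$. By Lemma 1, an estimate with failure probability $\delta'$ takes $\mathrm{poly}(n/\varepsilon)\ln(2/\delta')$ queries. The slates have size at most $1+f+2\ell b'=O(f)$.

The root is $(\emptyset,[n])$. A node $(F,C)$ is a leaf if $\hat V(F,C)\le3\cdot2^{-\ell}$, or $|F|=f$, or $F=C$. Otherwise, choose $j\in C\setminus F$ minimizing $\hat V(F\cup\{j\},C)$. Slates containing $j$ go to the child $(F\cup\{j\},C)$. The others go to $(F,C\setminus\{j\})$. This preserves $F\subseteq S\subseteq C$.

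A path has at most $n$ steps, of which at most $f$ enlarge $F$. So there are at most $(n+1)^{f+1}$ nodes, and the cost bound follows because $f\ge\ell$. Choose $\delta'$ so that all estimates are accurate with probability $1-\delta$, and assume that they are.

Consider a node with $\hat V>3\cdot2^{-\ell}$, so that $V\ge2\cdot2^{-\ell}$. With $w=|T\cap C|$,
$$\sum_{j\in C\setminus F}\big(V(F,C)-V(F\cup\{j\},C)\big)=\mathbb E[\chi_F(T)\psi(w)\,w]\ge\frac R{16}(V-2^{-\ell})\ge\frac{RV}{32}.$$
Thus $F\ne C$, and some $j$ reduces the potential to at most $(1-\gamma)V$. The chosen $j$ reduces it to at most $(1-\gamma)V+2\tau\le(1-\gamma/2)V$.

By induction, every node has $V\le(1-\gamma/2)^{|F|}$. Since $f\ge2\ell/\gamma$, a node with $|F|=f$ has $V\le e^{-\ell}$. Therefore every leaf has $V\le4\cdot2^{-\ell}$. The probability in the lemma is at most $2V\le8\cdot2^{-\ell}\le\varepsilon/(4n)$. ∎

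**Proof of Lemma 6.** Let $B=32n/M$, $r=\lceil8dB/k\rceil$ and $b=\lceil B/r^2\rceil$. Since $d\sqrt B=O(\sqrt{nL})$, assumption (1) gives $r\le\sqrt B/2+1\le\sqrt B$. Hence $B\le r^2b\le2B$, and $\rho=n/(r^2b)$ lies in $[M/64,M/32]$. Define
$$\Phi(w)=\beta_d\Big(H_r\big((1-w/n)^b\big)\Big).$$
Lemma 13 and (P3) give $1-\Phi(w)\le(4w/\rho)^d$ and $\Phi(w)\le(4\rho/w)^d$. These imply the two stated bounds.

The polynomial $\beta_d\circ H_r$ is bounded by one on $[0,1]$. Its degree is at most
$$2dr\le2d+16d^2B/k=O(d+nL/k).$$
Also $2drb\le4dB/r\le k/2$. Lemma 1(b) completes the proof. ∎

**Proof of Theorem 7.** Fix $S$, and let $(F_i,C_i)$ be its leaf in the tree of $i$. By (2), with exact estimates the algorithm returns $\mathbb E\,G_i$, where
$$G_i=\chi_{F_i}(T_i)\,\Phi(w_i)\,g(x_i),\qquad x_i=|T_i\cap S|,\qquad w_i=|T_i\cap C_i|\ge x_i .$$
Fix a ranking. We bound $\sum_{i\in S}|G_i-\mathbb I(x_i=0)|$ in three parts.

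* Items with $1\le x_i\le M$ contribute at most $2e^{-\Lambda}$ in total, by Lemma 2.
* If $x_i>M$, then (P2) and Lemma 6 give $|G_i|\le(M/(8x_i))^d(4x_i/M)^d=2^{-d}$.
* The winner has $\chi_{F_i}(T_i)=g(x_i)=1$. It contributes at most $2^{-d}+\mathbb I(T_i\cap F_i=\emptyset,\ w_i>R)$.

Since $d\ge7\max\{n^{1/3},\Lambda\}$, we have $n2^{-d}\le e^{-\Lambda}$. Taking expectations and using Lemma 5, the $\ell_1$ bias is at most $3e^{-\Lambda}+\varepsilon/4\le\varepsilon/2$.

The polynomial $g$ is bounded by one on $[0,1]$. The expansion of $x$ used in (2) has absolute coefficient sum at most $2n$. So (P1) gives $\sum_A|c_A^S|\le(30n)^d$. The estimation errors therefore add at most $\varepsilon/2$, simultaneously for all $S$.

Step 2 makes $n^{O(f+d)}$ estimates, with slates of size at most $1+f+d+k/2\le k$. By Lemmas 1 and 6 and a union bound, the total cost is $n^{O(f+d)}e^{O(nL/k)}\ln(2/\delta)$.

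Finally, $\ln(n/\varepsilon)\le2L\ln n$. So $nL/k$ dominates the exponent when $k\le n^{2/3}/\ln^2n$. ∎

### A.4. Proofs for the Lower Bound

We use one published result.

**Fact** (Buhrman et al., 1999; Buhrman and de Wolf, 2001). There is an absolute constant $c_0\in(0,1]$ such that, for $2^{-m}\le\eta\le1/3$, every real polynomial within $\eta$ of OR on $\{0,1\}^m$ has degree at least $c_0\sqrt{m\ln(1/\eta)}$.

By linear programming duality, there are then distributions $P_+,P_-$ on subsets of $[m]$ with $P_+(\emptyset)-P_-(\emptyset)>2\eta$ whose marginals agree on every set of fewer than $c_0\sqrt{m\ln(1/\eta)}$ coordinates.

The next lemma removes the dependence on coefficients. Treating large and small sets separately follows the far/near split used in noisy population recovery (Lovett and Zhang, 2015; De et al., 2016).

**Lemma 14.** Let $\varphi$ be a function on subsets of $[a]$ that is a linear combination of fewer than $(4/3)^{\lfloor a/4\rfloor}$ functions $\chi_A$, with $A\subseteq[a]$. Then
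$$|\varphi([a])|\le3^a\max_{|B|\le a/2}|\varphi(B)|.$$

*Proof.* In any family of sets of size greater than $a/4$, some element lies in at least a quarter of them. Greedy selection thus gives a set $B_0$, with $|B_0|\le a/4$, that meets every such $A$ occurring in $\varphi$.

For every occurring $A$ we claim that
$$\chi_A([a])=\chi_A(B_0)\sum_{D\subseteq[a],\,|D|\le a/4}(-1)^{|D|}\,\mathbb I(D\subseteq A).$$
If $|A|>a/4$, both sides vanish. Otherwise both sides equal $\mathbb I(A=\emptyset)$.

Now substitute $\mathbb I(D\subseteq A)=\sum_{B\subseteq D}(-1)^{|B|}\chi_A(B)$. By linearity,
$$\varphi([a])=\sum_{|D|\le a/4}\ \sum_{B\subseteq D}(-1)^{|D|+|B|}\varphi(B\cup B_0).$$
There are at most $3^a$ terms, and each has $|B\cup B_0|\le a/2$. ∎

**Proof of Lemma 9.** Set
$$\kappa=k/N,\qquad c_1=(2^{-16}c_0)^2,\qquad m=\lfloor c_1L/\kappa^2\rfloor,\qquad t=c_0\sqrt{mL/2}.$$
For small enough $\kappa$ we have $m\ge c_1L/(2\kappa^2)\ge2L$, and
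$$t\ge \tfrac12c_0\sqrt{c_1}\,L/\kappa\ge16,\qquad \kappa m\le2^{-15}t. \tag{3}$$
Apply the Fact with $\eta=4\varepsilon$. Since $\ln(1/\eta)\ge L/2$, the distributions $P_\pm$ agree on every set of fewer than $t$ coordinates.

Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[N]$, and draw $Y\sim P_\pm$ independently of them. Let $\nu_\pm$ be the law of $\omega(Y)=\{\omega_j:j\in Y\}$. Then $\nu_\pm(\emptyset)=P_\pm(\emptyset)$, which gives the first property.

*Step 1: $|h|$ has little mass where many draws fall in one slate.* Fix a $q$-sparse $h$ and a set $A$ with $|A|\le k$. For $a\le y\le m$, let
$$E_{y,a}=\mathbb E\big[|h(U_y)|\ \mathbb I(\text{exactly } a\text{ of the } y\text{ draws lie in }A)\big].$$
Suppose $a\ge t/2$. By symmetry, $E_{y,a}$ is $\binom ya$ times the contribution of the event that exactly the first $a$ draws lie in $A$. For fixed draws, define
$$\varphi(B)=h\big(\omega(B)\cup\{\omega_{a+1},\dots,\omega_y\}\big),\qquad B\subseteq[a].$$
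Each term of $h$ becomes either zero or a multiple of some $\chi_{A'}(B)$ with $A'\subseteq[a]$. Also $q\le e^{t/60}<(4/3)^{t/8-1}$, because $t\ge16$. Lemma 14 therefore gives
$$|h(U_y)|\le3^a\sum_{|B|\le a/2}|\varphi(B)|.$$

Consider a term with $|B|=a-j$. It does not depend on the $j$ omitted draws, which all lie in $A$ with probability at most $\kappa^j$. The remaining draws contribute $E_{y-j,a-j}/\binom{y-j}{a-j}$. We have $E_{y-j,a-j}\le\|h\|_{(m)}$ and $\binom ya\binom aj/\binom{y-j}{a-j}=\binom yj$. Hence
$$E_{y,a}\le3^a\|h\|_{(m)}\sum_{a/2\le j\le a}\binom yj\kappa^j\le\|h\|_{(m)}\sum_{j\ge a/2}\Big(\frac{9e\kappa m}{j}\Big)^j .$$
Here $j\ge t/4$, so (3) gives $9e\kappa m/j\le2^{-8}$. Thus $E_{y,a}\le2\cdot2^{-4a}\|h\|_{(m)}$, and
$$\sum_{a\ge t/2}E_{y,a}\le2^{-t}\|h\|_{(m)}. \tag{4}$$

*Step 2: matching marginals.* Let $n_A=|\{j\in[m]:\omega_j\in A\}|$. Given $\omega$, the function $\chi_A(\omega(Y))$ depends on only $n_A$ coordinates of $Y$. If $n_A<t$ for every $A$ occurring in $h$, then $h(\omega(Y))$ has the same conditional mean under $P_+$ and $P_-$. Therefore
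$$|\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h|\le\sum_{\pm}\sum_A\mathbb E_{Y\sim P_\pm,\,\omega}\big[|h(\omega(Y))|\,\mathbb I(n_A\ge t)\big].$$

Condition on $Y$. If $n_A\ge t$, then at least $t/2$ of the counted indices lie in $Y$, or at least $t/2$ lie outside $Y$. The first case contributes at most $2^{-t}\|h\|_{(m)}$, by (4). The second event is independent of $\omega(Y)$ and has probability at most $(2e\kappa m/t)^{t/2}\le2^{-t}$. So it contributes at most the same amount. Summing over two signs and $q$ sets proves the lemma. ∎

**Proof of Lemma 10.** We use nets in the sense of Haussler and Welzl (1987) at every scale. Let $\nu_0$ be the law of $U_y$ for $y$ uniform in $\{0,\dots,m\}$. Every point of $\Omega$ has $\nu_0$-mass at least $2^{-J}$, and $\|h\|_{(m)}\le(m+1)\mathbb E_{\nu_0}|h|$.

Consider all level sets $\{|h|\ge\theta\}\subseteq\Omega$ of $q$-sparse functions. There are at most $2^{nq}$ choices of the sets $A$. For each choice, a level set is a union of two halfspaces in $q$ features. By Sauer's lemma, there are at most $2^{nq}(2^n)^{2(q+1)}\le2^{5nq}$ level sets.

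A sample of $5nq2^j$ points from $\nu_0$ misses a given set of mass at least $2^{-j}$ with probability at most $e^{-5nq}$. So for each $j\in[J]$, some list of that length meets every level set of mass at least $2^{-j}$. Let $\sigma_j$ be uniform on this list, and put
$$\sigma=\tfrac12\nu_0+\tfrac1{2J}\textstyle\sum_{j=1}^J\sigma_j .$$

Fix $h$ and write $Z=\max_T\sigma(T)|h(T)|$. Let $\theta_j$ be the largest $\theta$ with $\nu_0(|h|\ge\theta)\ge2^{-j}$. The $j$th list contains a point with $|h|\ge\theta_j$, so $2^{-j}\theta_j\le10nqJZ$. Also $\theta_J=\max_\Omega|h|$. Integrating the decreasing rearrangement of $|h|$ gives
$$\mathbb E_{\nu_0}|h|\le2^{-J}\theta_J+\sum_{j=1}^J2^{-j}\theta_j\le20nqJ^2Z .\qquad∎$$

**Proof of Theorem 8.**

*From sets to rankings.* Given a random set $T\subseteq[N]$, rank the items of $T$ first, then item $n$, then the rest. Within each group, use increasing order. Write $\phi(A)=\Pr[T\cap A=\emptyset]$, so that $p(n\mid[n])=\phi([N])$.

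For a slate $S$, the probability that $j$ is the smallest element of $T\cap S$ is $\phi(S\cap[j-1])-\phi(S\cap[j])$. If $T\cap S$ is empty, the winner is $n$ when $n\in S$, and $\min S$ otherwise. So one exact query can be answered from at most $k$ values $\phi(A)$ with $1\le|A|\le k$.

*Impossibility.* Use the Fact with $m=N$ and $\eta=\max\{\varepsilon,2^{-N}\}$, and let $T\sim P_\pm$. If $k\le c\min\{n,\sqrt{nL}\}$, the two RUMs give the same answer to every query. Their values of $p(n\mid[n])$ differ by more than $2\varepsilon$, so no algorithm succeeds on both.

*The random instance.* Now suppose an algorithm succeeds using at most $q$ values of $\phi$. If $q>e^{t/60}$, the bound follows. Otherwise take $\nu_\pm$ and $\sigma$ from Lemmas 9 and 10.

Let $(\xi_T)_{T\in\Omega}$ be independent standard Gaussians, and let $\alpha=\varepsilon/(4\sqrt n)$. Give each $T\in\Omega$ the mass
$$\tfrac12\nu_\pm(T)+\tfrac14\sigma(T)(1+\alpha\xi_T),$$
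and add the remaining mass to the set $[N]$. With probability at least $1-2^ne^{-8n}\ge0.99$, all $|\alpha\xi_T|\le\varepsilon$. On this event the masses form a probability distribution. Since $\chi_A([N])=0$ for nonempty $A$, the answers are
$$\phi_\pm(A)=\tfrac12\mathbb E_{\nu_\pm}\chi_A+\tfrac14\mathbb E_\sigma\chi_A+\tfrac\alpha4\langle\xi,\sigma\chi_A\rangle. \tag{5}$$
Here $\sigma\chi_A\in\mathbb R^\Omega$ is the pointwise product.

On the same event, $\phi_\pm([N])$ is within $\varepsilon/4$ of $\frac12\nu_\pm(\emptyset)+\frac14\sigma(\emptyset)$. These two centers are more than $4\varepsilon$ apart, so an $\varepsilon$-accurate estimate identifies the sign.

Run the algorithm on the answers (5) for every $\xi$, stopping after $q$ values and using a default output if necessary. It identifies each sign with probability at least $0.66$. The two laws of its transcript, including its random coins, thus have total variation distance at least $0.32$.

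*Bounding the distance.* Define
$$v_T=\frac{2(\nu_+(T)-\nu_-(T))}{\alpha\,\sigma(T)}.$$
By (5), the answers under sign $+$ with noise $\xi$ equal those under sign $-$ with noise $\xi+v$. So the algorithm tests $\mathcal N(v,I)$ against $\mathcal N(0,I)$ by adaptive linear measurements along the vectors $\sigma\chi_A$.

Fix its coins and orthonormalize the measurement vectors in the order they are chosen. Given the past, each new unit direction $u$ yields an observation with law $\mathcal N(\langle v,u\rangle,1)$ or $\mathcal N(0,1)$. By the chain rule, the Kullback–Leibler divergence between the transcripts is $\frac12\mathbb E\|\Pi v\|_2^2$, where $\Pi$ projects onto the span of the measurement vectors.

Every vector in this span is $\sigma h$ for a $q$-sparse $h$. Lemmas 9 and 10 give
$$|\langle v,\sigma h\rangle|=\frac2\alpha|\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h|\le\frac{8q\,2^{-t}\,\Xi}{\alpha}\,\|\sigma h\|_2 .$$
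Hence $\|\Pi v\|_2\le8q2^{-t}\Xi/\alpha$ on every run. Pinsker's inequality yields $0.32\le4q2^{-t}\Xi/\alpha$.

Since $\Xi/\alpha\le q\cdot\mathrm{poly}(n/\varepsilon)$, we obtain $q^2\ge2^t/\mathrm{poly}(n/\varepsilon)$. Finally, $t=\Omega(nL/k)$, and for $k\le cn$ with $c$ small the fixed power of $1/\varepsilon$ is absorbed into the exponent. Dividing $q$ by $k$ gives the bound on exact queries. ∎

### A.5. Proof of Theorem 12

*Upper bound.* There are at most $(en/\Lambda)^\Lambda=e^{O(\sqrt{nL})}$ slates of size below $\Lambda$. Estimate each of them directly.

In addition, for every $i$ and every $j\le7\sqrt{n\Lambda}$, repeatedly draw a set $Z$ of $j$ independent uniform items and query $Z\cup\{i\}$. For a slate $S\ni i$ of size $s\ge\Lambda$,
$$\mathbb E(1-|T_i\cap S|/s)^j=(n/s)^j\,\Pr[Z\subseteq S,\ i\text{ wins }Z\cup\{i\}].$$
Use the surrogate $Q_{s,1}$, whose degree is $D\le7\sqrt{s\Lambda}$. By Lemma 2 and (P1), it suffices to estimate each probability on the right within $\varepsilon/(2n(15n/s)^D)$.

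Since $\sqrt u\ln(15/u)$ is bounded on $(0,1]$, we have $D\ln(15n/s)=O(\sqrt{nL})$. By Hoeffding's inequality and a union bound over $(i,j,S)$, a total of $e^{O(\sqrt{nL})}$ queries suffices.

*Lower bound.* Form $m=\lfloor(n-1)/2\rfloor$ disjoint pairs in $[n-1]$. Choose one *live* item from each pair uniformly at random, and call the other items of $[n-1]$ *dead*. Take $P_\pm$ from the Fact with $\eta=\varepsilon$, which (1) permits, and let $t=c_0\sqrt{mL}$.

Draw $Y\sim P_\pm$. Rank the dead items first, then the live items indexed by $Y$, then $n$, then the other live items. Within each group, use increasing order.

A slate has the same answer under both signs unless it contains no dead item and at least $t$ live items. A fixed slate has this property with probability at most $2^{-t}$. On the slate consisting of $n$ and all live items, the two winning probabilities of $n$ differ by more than $2\varepsilon$. With a uniformly random sign, $q$ non-adaptive queries therefore succeed with probability at most $\frac12+q2^{-t}$. Hence $q\ge2^t/6$. ∎
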